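\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{A short convergence proof for the inexact\\ scaled gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence and complexity theorems of Ferreira, Lemes and Prudente for the scaled gradient projection method with inexact projections and a non-monotone line search. The proof follows one scalar, the decrease predicted by the gradient, and needs neither continuity of projections nor the theory of quasi-Fej\'er sequences. Stationarity of cluster points and the $\mathcal O(1/\sqrt N)$ bound are obtained for arbitrary uniformly positive definite and bounded scaling matrices. Two examples show that the statements for convex objectives are false in that generality. We prove them under a standard condition on the matrices, weaker than the one that the original proofs use tacitly.
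\end{abstract}

\section{Introduction}

We consider the {\it scaled gradient projection (SGP) method} for the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
in which $f:\R^n\to\R$ is of class $C^1$ and $C\subset\R^n$ is nonempty, closed and convex. We write $f^*$ for the infimum of $f$ over $C$ and $\Omega^*$ for the set of minimizers, which may be empty.

Gradient projection originates in \cite{Goldstein,LevitinPolyak}. For convex $f$ and an Armijo search, Iusem \cite{Iusem} proved that the whole sequence of iterates converges whenever a minimizer exists. In the scaled method \cite{BZZ} the metric changes from one iteration to the next. Convergence of its iterates was established by Bonettini and Prato \cite{BP}, and for composite problems in \cite{BLPP,Salzo}; see \cite{CPRZ} for non-monotone searches. The results in \cite{BLPP,BP,Salzo} restrict the variation of the metric, in the spirit of Combettes and V\~u \cite{CV}.

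Both stages of an iteration can be relaxed. Birgin, Mart\'inez and Raydan \cite{BMR} allowed a relative error in the projection, and the non-monotone searches of \cite{GLL,ZH} were placed in a common framework in \cite{GS,SS}. Ferreira, Lemes and Prudente \cite{FLP} combined the two relaxations. Their main theorem \cite[Theorem~18]{FLP} asserts that the iterates converge to a solution when $f$ is convex and $\Omega^*\neq\varnothing$. It rests on the stationarity of cluster points \cite[Proposition~11]{FLP}, and it comes with complexity bounds of orders $1/\sqrt N$ and $1/N$. Their route passes through a series of lemmas on inexact projections, the continuity of the exact projection with respect to the metric, a passage to the limit in all the data of an iteration, and a theorem on quasi-Fej\'er sequences.

Our aim is a proof that needs none of these. Let $\Delta_k$ be the decrease that the gradient predicts along the $k$-th search direction. The definition of the inexact projection shows that $\Delta_k$ bounds the failure of stationarity. A rejected trial step bounds $\Delta_k$ by the oscillation of $\nabla f$ along that step, and this one estimate gives both stationarity and the lower bound on the step size. In the convex case, a weighted squared distance plus a tail of the series $\sum\tau_k\Delta_k$, where $\tau_k$ is the step size, is non-increasing. This one fact gives boundedness, convergence and the rate. We never take a limit of the projected points, the step sizes, the forcing parameters or the matrices.

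One hypothesis has to be added. The statements for convex $f$ in \cite{FLP} allow arbitrary matrices $D_k$ with eigenvalues in a fixed interval $[1/\mu,\mu]$, but their proofs replace $D_k$ by $D_{k+1}$ on the left of the inequality in \cite[Lemma~14]{FLP}. Section~\ref{sec:ex} shows that these statements are false as printed. We prove them under condition {\bf A4} below, which covers the conditions of \cite{BP,CV}. For constant or non-increasing matrices we recover the stated constants exactly. The results for nonconvex $f$ are proved with no added hypothesis. Statement numbers refer to the arXiv version of \cite{FLP}. We have not consulted the journal version, and we claim no priority for the observation that a condition on the matrices is needed.

The ingredients are classical, and the contribution lies in how few of them are needed. The closest and shortest earlier proof that we know is that of \cite[Theorem~3.1]{BP}. It treats exact projections and monotone searches, and it quotes stationarity from earlier papers. Our distance inequality is the one used there and in \cite{FLP,Iusem}. Examining the last rejected step is the usual Armijo argument. Comparing the quadratic model with feasible points along a segment is done in \cite{LW}, and absorbing summable errors into a tail goes back at least to \cite{RS}.

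Section~\ref{sec:prel} treats the inexact projections and Section~\ref{sec:alg} recalls the method. Stationarity is proved in Section~\ref{sec:partial}, and the main theorem and the complexity bounds in Section~\ref{sec:full}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and basic results}\label{sec:prel}

Let $\N=\{0,1,\dots\}$. Given $\mu\ge1$, let ${\cal D}_\mu$ be the set of symmetric $n\times n$ matrices with spectrum in $[1/\mu,\mu]$. For $D\in{\cal D}_\mu$ put $\|d\|_D^2:=\langle Dd,d\rangle$, so that $\|d\|^2/\mu\le\|d\|_D^2\le\mu\|d\|^2$. We write $D\preceq D'$ when $D'-D$ is positive semidefinite.

A point $\bar x\in C$ is {\it stationary} if $\langle\nabla f(\bar x),\bar x-y\rangle\le0$ for all $y\in C$. If $f$ is convex on $C$, such a point lies in $\Omega^*$. For stationarity it suffices that, for some constant $c$,
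\begin{equation}\label{eq:crit}
\langle\nabla f(\bar x),\bar x-y\rangle\le c\,\|y-\bar x\|^2,\qquad\forall\,y\in C.
\end{equation}
Indeed, replace $y$ by $\bar x+t(y-\bar x)$, divide by $t$ and let $t\downarrow0$.

\subsection{Relative feasible inexact projections}

The following are \cite[Definitions~2 and~3]{FLP}. In the first, which comes from \cite{BMR}, we have written the minimum over $C$ as a quantifier.

\begin{definition}
Let $D\in{\cal D}_\mu$, $x\in C$, $z\in\R^n$ and $q(y):=\|y-z\|_D^2-\|x-z\|_D^2$. For $\zeta\in(0,1]$ and $\gamma\ge0$, set
\begin{align*}
{\cal P}^D_{C,\zeta}(x,z)&:=\{w\in C:~q(w)\le\zeta q(y),\quad\forall\,y\in C\},\\
{\cal R}^D_{C,\gamma}(x,z)&:=\{w\in C:~\langle D(z-w),y-w\rangle\le\gamma\|w-x\|_D^2,\quad\forall\,y\in C\}.
\end{align*}
\end{definition}

Both sets contain the exact projection of $z$ onto $C$ in the norm $\|\cdot\|_D$. All that we need about them comes from expanding squares.

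\begin{lemma}\label{le:proj}
Let $x,w,y\in C$, $\alpha>0$, $z=x-\alpha D^{-1}\nabla f(x)$ and $\Delta=\langle\nabla f(x),x-w\rangle$.
\begin{itemize}
\item[(i)] If $w\in{\cal P}^D_{C,\zeta}(x,z)$, then $\|w-x\|_D^2\le2\alpha\Delta$ and $\displaystyle\langle\nabla f(x),x-y\rangle\le\frac{\Delta}{\zeta}+\frac{\|y-x\|_D^2}{2\alpha}$.
\item[(ii)] If $w\in{\cal R}^D_{C,\gamma}(x,z)$ and $\gamma\le1/2$, then $\|w-y\|_D^2\le\|x-y\|_D^2+2\alpha\big[\Delta-\langle\nabla f(x),x-y\rangle\big]$.
\end{itemize}
\end{lemma}
\begin{proof}
Here $q(y)=\|y-x\|_D^2-2\alpha\langle\nabla f(x),x-y\rangle$, and in particular $q(w)=\|w-x\|_D^2-2\alpha\Delta$. The two inequalities in (i) are $q(w)\le\zeta q(x)=0$ and $-2\alpha\Delta\le\zeta q(y)$. For (ii), the identity $q(w)+\|w-y\|_D^2-q(y)=2\langle D(z-w),y-w\rangle$ gives
\begin{equation}\label{eq:R}
q(w)+\|w-y\|_D^2\le q(y)+2\gamma\|w-x\|_D^2.
\end{equation}
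Insert the values of $q(w)$ and $q(y)$, and use $2\gamma\le1$.
\end{proof}

\begin{remark}\label{re:incl}
If $\zeta=1-2\gamma>0$, then ${\cal R}^D_{C,\gamma}(x,z)\subset{\cal P}^D_{C,\zeta}(x,z)$. Indeed, \eqref{eq:R} gives $q(w)\le q(y)+(1-\zeta)\|w-x\|_D^2$, and with $y=x$ it gives $q(w)\le-\zeta\|w-x\|_D^2$. Add these with weights $\zeta$ and $1-\zeta$.
\end{remark}

\section{Inexact scaled gradient method}\label{sec:alg}

We recall \cite[Algorithm~2]{FLP}, naming the direction $d^k$ and the predicted decrease $\Delta_k$.

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Fix $\sigma,\zeta_{\min}\in(0,1)$, $\delta_{\min}\in[0,1)$, $0<\underline\omega<\bar\omega<1$, $0<\alpha_{\min}\le\alpha_{\max}$ and $\mu\ge1$. Start from $x^0\in C$, $\nu_0\ge0$ and $k=0$.
\item[Step 1.] Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, $\zeta_k\in(\zeta_{\min},1]$, $D_k\in{\cal D}_\mu$ and
$$w^k\in{\cal P}^{D_k}_{C,\zeta_k}(x^k,z^k),\qquad z^k:=x^k-\alpha_kD_k^{-1}\nabla f(x^k).$$
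Put $d^k:=w^k-x^k$ and $\Delta_k:=-\langle\nabla f(x^k),d^k\rangle$. Stop if $d^k=0$.
\item[Step 2.] Beginning with $\tau=1$, replace $\tau$ by a number in $[\underline\omega\tau,\bar\omega\tau]$ until
\begin{equation}\label{eq:test}
f(x^k+\tau d^k)\le f(x^k)-\sigma\tau\Delta_k+\nu_k.
\end{equation}
Call the accepted value $\tau_k$, and put $x^{k+1}:=x^k+\tau_kd^k$.
\item[Step 3.] Select $\delta_{k+1}\in[\delta_{\min},1]$ and $0\le\nu_{k+1}\le(1-\delta_{k+1})[f(x^k)+\nu_k-f(x^{k+1})]$. Increase $k$ by one and return to Step~1.
\end{description}
\caption{Inexact SGP method with non-monotone line search}\label{alg}
\end{algorithm}

If the method stops, then $\Delta_k=0$, and $x^k$ is stationary by Lemma~\ref{le:proj}(i) and \eqref{eq:crit}. Otherwise $\Delta_k>0$ by the same lemma. Then \eqref{eq:test} holds for all small $\tau$ because $\sigma<1$, so Step~2 terminates. {\it From now on the sequence $(x^k)_{k\in\N}\subset C$ is taken to be infinite.}

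Put $\kappa:=2\alpha_{\max}\mu$ and $R_k:=f(x^k)+\nu_k$. Steps 1, 2 and 3 give, respectively,
\begin{equation}\label{eq:basic}
\|d^k\|^2\le\kappa\Delta_k,\qquad\quad\sigma\tau_k\Delta_k\le R_k-f(x^{k+1}),\qquad\quad R_{k+1}\le R_k.
\end{equation}

\begin{remark}\label{re:delta}
The Armijo search ($\nu_k\equiv0$) and the average-type search of \cite{ZH} are instances with $\delta_{\min}>0$. In that case $\sum_k\nu_k<\infty$ whenever $(R_k)_{k\in\N}$ is bounded below, as noted in \cite{GS}, since Step~3 gives $\delta_{\min}\nu_{k+1}\le\delta_{k+1}[R_k-f(x^{k+1})]\le R_k-R_{k+1}$.
\end{remark}

\section{Partial asymptotic convergence analysis}\label{sec:partial}

The next estimate is all that we use about backtracking. Its left side involves neither the step size nor the length of the direction.

\begin{lemma}\label{le:ls}
Suppose that $\tau_k<1$, and let $t_k\le\min\{1,\tau_k/\underline\omega\}$ be the last rejected trial step. Then
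\begin{equation}\label{eq:ls}
(1-\sigma)\sqrt{\Delta_k}\le\sqrt\kappa\int_0^1\big\|\nabla f(x^k+st_kd^k)-\nabla f(x^k)\big\|\,ds.
\end{equation}
\end{lemma}
\begin{proof}
Since \eqref{eq:test} fails at $t_k$ and $\nu_k\ge0$,
$$(1-\sigma)\Delta_k<\frac{f(x^k+t_kd^k)-f(x^k)}{t_k}+\Delta_k=\int_0^1\big\langle\nabla f(x^k+st_kd^k)-\nabla f(x^k),d^k\big\rangle\,ds.$$
Apply the Cauchy--Schwarz inequality and $\|d^k\|\le\sqrt{\kappa\Delta_k}$.
\end{proof}

\begin{theorem}\label{th:stat}
Let $x^k\to\bar x$ and $\nu_{k+1}\to0$ along an infinite set $K\subset\N$. Then $\bar x$ is stationary. In particular, if $\nu_k\to0$, all cluster points of $(x^k)_{k\in\N}$ are stationary.
\end{theorem}
\begin{proof}
The sequence $(R_k)_{k\in\N}$ is non-increasing and $R_k\ge f(x^k)$, so it is bounded below by $f(\bar x)$ and converges. Hence, along $K$,
$$\sigma\tau_k\Delta_k\le R_k-R_{k+1}+\nu_{k+1}\to0.$$
For the indices with $\tau_k=1$, this says that $\Delta_k\to0$. For the others, $\|t_kd^k\|^2\le\kappa\tau_k\Delta_k/\underline\omega\to0$, so $\Delta_k\to0$ by \eqref{eq:ls} and the continuity of $\nabla f$ at $\bar x$. Now Lemma~\ref{le:proj}(i) gives
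$$\langle\nabla f(x^k),x^k-y\rangle\le\frac{\Delta_k}{\zeta_{\min}}+\frac{\mu}{2\alpha_{\min}}\|y-x^k\|^2,\qquad\forall\,y\in C,$$
and the limit along $K$ is \eqref{eq:crit}.
\end{proof}

The rest of this section is not needed for the main theorem. It concerns the max-type search of \cite{GLL}, to which Remark~\ref{re:delta} does not apply. There $\nu_k$ is chosen so that $R_k=\max_{0\le j\le m_k}f(x^{k-j})$, where $M\ge1$ is a fixed integer, $m_0=0$ and $0\le m_k\le\min\{m_{k-1}+1,M\}$. This satisfies Step~3 with $\delta_{k+1}=0$.

\begin{proposition}\label{pr:max}
For the max-type search, $\nu_k\to0$ along every subsequence on which $x^k$ is bounded, and all cluster points are stationary.
\end{proposition}
\begin{proof}
Let $(x^k)_{k\in K}$ be bounded, with $K$ infinite. Then $(R_k)_{k\in\N}$ is bounded below and converges. By \eqref{eq:basic}, $\|d^j\|\le\kappa\|\nabla f(x^j)\|$ for all $j$, so the points $x^k,\dots,x^{k+M}$, $k\in K$, lie in one compact set. Let $\rho$ be the modulus of continuity of $f$ on that set, and put $\phi(t):=t+\rho(\sqrt{\kappa t/\sigma})$.

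Fix $k\in K$ and put $b_j:=R_k-f(x^j)\ge0$ for $k\le j\le k+M$. By \eqref{eq:basic}, for $k\le j<k+M$ we have $\|x^{j+1}-x^j\|^2\le\kappa\tau_j\Delta_j\le\kappa b_{j+1}/\sigma$, and therefore $b_j\le\phi(b_{j+1})$. Moreover $b_k=\nu_k$, and some $b_j$ equals $R_k-R_{k+M}$. As $\phi$ is non-decreasing and $\phi(t)\ge t$, it follows that
$$\nu_k\le\phi^{M}(R_k-R_{k+M}),$$
where $\phi^M$ is the $M$-fold composition. The right side tends to zero, because $\phi(t)\to0$ as $t\to0$. Since $(x^{k+1})_{k\in K}$ is also bounded, $\nu_{k+1}\to0$ along $K$ too, and Theorem~\ref{th:stat} applies.
\end{proof}

Since $f(x^k)\le R_0=f(x^0)$, this contains \cite[Proposition~13]{FLP}, where the level set is assumed bounded. Working backwards through a window of $M$ steps is the idea of \cite{GLL}. For the unscaled method with exact projections, the level set assumption was already removed in \cite{OW}.

\section{Full asymptotic convergence and complexity analysis}\label{sec:full}

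Each result below states which of the following assumptions it uses. The first three are those of \cite{FLP}.
\begin{itemize}
\item[{\bf A1.}] $w^k\in{\cal R}^{D_k}_{C,\gamma_k}(x^k,z^k)$ for all $k$, where $\gamma_k=(1-\zeta_k)/2$.
\item[{\bf A2.}] $\sum_{k=0}^\infty\nu_k<\infty$.
\item[{\bf A3.}] $\nabla f$ is Lipschitz continuous on $C$ with constant $L>0$.
\item[{\bf A4.}] There are $\theta\ge1$ and numbers $\theta_k\in[1,\theta]$ with $\theta_{k+1}D_{k+1}\preceq\theta_kD_k$ for all $k$.
\end{itemize}
By Remark~\ref{re:incl}, {\bf A1} is an admissible choice in Step~1. Assumption {\bf A4} holds with $\theta=1$ when $D_{k+1}\preceq D_k$, which is what the proofs in \cite{FLP} use. It holds with $\theta_k=\prod_{j\ge k}(1+\eta_j)$ under the condition of \cite{CV}, namely $D_{k+1}\preceq(1+\eta_k)D_k$ with $\eta_k\ge0$ summable. The latter covers the condition of \cite{BP}, namely $D_k\in{\cal D}_{\mu_k}$ with $\sum_k(\mu_k^2-1)<\infty$, on taking $1+\eta_k=\mu_k\mu_{k+1}$.

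Summing the middle inequality in \eqref{eq:basic} gives
\begin{equation}\label{eq:sum}
\sigma\sum_{k=0}^\infty\tau_k\Delta_k\le f(x^0)-\inf_kf(x^k)+\sum_{k=0}^\infty\nu_k.
\end{equation}

\subsection{Full asymptotic convergence analysis}

\begin{lemma}\label{le:E}
Let $f$ be convex on $C$ and assume {\bf A1}, {\bf A2} and {\bf A4}. If $y\in C$ satisfies $f(y)\le f(x^k)$ for all $k$, then the numbers
$$E_k(y):=\theta_k\|x^k-y\|_{D_k}^2+2\theta\alpha_{\max}\sum_{j\ge k}\tau_j\Delta_j$$
are finite and non-increasing in $k$. More precisely,
\begin{equation}\label{eq:E}
E_{k+1}(y)\le E_k(y)-2\alpha_{\min}\tau_k\big[f(x^k)-f(y)\big].
\end{equation}
\end{lemma}
\begin{proof}
Finiteness follows from \eqref{eq:sum}. Using the convexity of $\|\cdot\|_{D_k}^2$, and then Lemma~\ref{le:proj}(ii) and the convexity of $f$, we obtain
\begin{align*}
\|x^{k+1}-y\|_{D_k}^2&\le(1-\tau_k)\|x^k-y\|_{D_k}^2+\tau_k\|w^k-y\|_{D_k}^2\\
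&\le\|x^k-y\|_{D_k}^2+2\alpha_k\tau_k\Delta_k-2\alpha_k\tau_k\big[f(x^k)-f(y)\big].
\end{align*}
Multiply by $\theta_k$. Use {\bf A4} on the left and $\alpha_{\min}\le\theta_k\alpha_k\le\theta\alpha_{\max}$ on the right.
\end{proof}

We come to the main theorem. It contains \cite[Theorems~16 and~18, Corollary~17]{FLP}, with {\bf A4} added.

\begin{theorem}\label{th:main}
Let $f$ be convex on $C$ and assume {\bf A1}, {\bf A2} and {\bf A4}. If $\Omega^*\ne\varnothing$, then $(x^k)_{k\in\N}$ converges to a point of $\Omega^*$. If $\Omega^*=\varnothing$, then $\|x^k\|\to\infty$ and $\inf_kf(x^k)=f^*$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:stat} and convexity, all cluster points lie in $\Omega^*$. Suppose that some $y\in C$ satisfies $f(y)\le f(x^k)$ for all $k$. Then $\|x^k-y\|^2\le\mu E_k(y)\le\mu E_0(y)$, so there is a cluster point $\bar x\in\Omega^*$. The sequence $E_k(\bar x)$ is non-increasing and tends to zero along a subsequence. Therefore $\|x^k-\bar x\|^2\le\mu E_k(\bar x)\to0$.

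If $\Omega^*\neq\varnothing$, any minimizer serves as $y$. If $\Omega^*=\varnothing$, there is no cluster point, so $\|x^k\|\to\infty$. In that case no such $y$ can exist, so $\inf_kf(x^k)=f^*$.
\end{proof}

\subsection{Iteration-complexity bound}

The same two estimates, \eqref{eq:ls} and \eqref{eq:E}, give the complexity bounds. Set
$$\tau_{\min}:=\min\left\{1,\frac{\underline\omega(1-\sigma)}{\alpha_{\max}\mu L}\right\},\qquad\xi:=\frac{2\alpha_{\max}}{\sigma},\qquad B:=f(x^0)-f^*+\sum_{k=0}^\infty\nu_k.$$

\begin{theorem}\label{th:rate}
Assume {\bf A2}, {\bf A3} and $f^*>-\infty$. Then $\tau_k\ge\tau_{\min}$ for all $k$, and for all $N\ge1$,
$$\min_{0\le k<N}\|w^k-x^k\|\le\sqrt{\frac{c_1}{N}},\qquad c_1:=\frac{2\alpha_{\max}\mu B}{\sigma\tau_{\min}}.$$
If in addition $f$ is convex on $C$, $x^*\in\Omega^*$, and {\bf A1} and {\bf A4} hold, then
$$\min_{0\le k<N}\big[f(x^k)-f^*\big]\le\frac{c_2}{N},\qquad c_2:=\theta\,\frac{\|x^0-x^*\|_{D_0}^2+\xi B}{2\alpha_{\min}\tau_{\min}}.$$
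\end{theorem}
\begin{proof}
If $\tau_k<1$, the right side of \eqref{eq:ls} is at most $\sqrt\kappa Lt_k\|d^k\|/2\le\kappa Lt_k\sqrt{\Delta_k}/2$. Hence $\tau_k\ge\underline\omega t_k\ge2\underline\omega(1-\sigma)/(\kappa L)\ge\tau_{\min}$. By \eqref{eq:basic} and \eqref{eq:sum}, $\sum_k\|d^k\|^2\le\kappa B/(\sigma\tau_{\min})=c_1$, which gives the first bound. For the second, sum \eqref{eq:E} with $y=x^*$ and use \eqref{eq:sum}:
\[
2\alpha_{\min}\tau_{\min}\sum_{k=0}^\infty\big[f(x^k)-f^*\big]\le E_0(x^*)\le\theta\big(\|x^0-x^*\|_{D_0}^2+\xi B\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{co:eval}
Let $\epsilon>0$ and $p:=1+\log\tau_{\min}/\log\bar\omega$. Under the respective hypotheses of Theorem~\ref{th:rate}, Algorithm~\ref{alg} reaches $\|w^k-x^k\|\le\epsilon$ within $1+(c_1/\epsilon^2+1)p$ evaluations of $f$, and $f(x^k)-f^*\le\epsilon$ within $1+(c_2/\epsilon+1)p$ evaluations.
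\end{corollary}
\begin{proof}
An iteration with $j$ rejected steps has $\tau_{\min}\le\tau_k\le\bar\omega^j$, so it costs $j+1\le p$ evaluations. Thus $N$ iterations cost at most $1+Np$, counting $f(x^0)$. Take $N=\lceil c_1/\epsilon^2\rceil$ or $N=\lceil c_2/\epsilon\rceil$.
\end{proof}

The bounds involving $c_1$ are \cite[Theorems~20 and~23]{FLP}, now without {\bf A1}. For $\theta=1$, those involving $c_2$ are \cite[Theorems~21 and~24]{FLP}.

\section{Two examples}\label{sec:ex}

Both examples are unconstrained and have a convex quadratic objective. They use $\zeta_k=1$, so that $w^k=z^k$, and they satisfy {\bf A1}--{\bf A3} with $L=1$. The first shows that {\bf A4} cannot be omitted from Theorem~\ref{th:main}.

\begin{example}\label{ex:1}
Let $C=\R^2$ and $f(s,t)=s^2/2$, so that $\Omega^*=\{0\}\times\R$. Take $x^0=(1,0)$, $\alpha_k=1$, $\delta_k=\delta_{\min}=0$ and any $\sigma\in(0,1)$. For arbitrary signs $\varepsilon_k\in\{-1,1\}$, put
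$$D_k^{-1}=\begin{pmatrix}a_k&(-1)^{k+1}\varepsilon_k\\(-1)^{k+1}\varepsilon_k&a_k\end{pmatrix},\qquad a_k=1+\frac{k+1}{k+2},\qquad\nu_k=\frac{2}{(k+1)^2}.$$
The eigenvalues $a_k\pm1$ lie in $[1/2,3]$, so $D_k\in{\cal D}_3$. We claim that the method generates
$$x^k=\Big(\frac{(-1)^k}{k+1},\ \sum_{j<k}\frac{\varepsilon_j}{j+1}\Big).$$
Indeed, if $x^k$ has this form, then $z^k$ is the claimed $x^{k+1}$. The unit step passes \eqref{eq:test}, because $f(z^k)<f(x^k)$ and $\Delta_k=a_k/(k+1)^2\le\nu_k$. Step~3 only asks that $R_k=5/(2(k+1)^2)$ be non-increasing, which it is.

With $\varepsilon_k\equiv1$ we get $\|x^k\|\to\infty$ although $\Omega^*\ne\varnothing$, contrary to \cite[Theorems~16 and~18]{FLP}. The signs can also be chosen so that the second coordinate crosses $[0,1]$ back and forth forever while staying bounded, contrary to \cite[Corollary~17]{FLP}.
\end{example}

The second example shows that the factor $\theta$ cannot be omitted from $c_2$, even for the Armijo search.

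\begin{example}
Let $C=\R$, $f(x)=x^2/2$, $x^0=1$, $\nu_k\equiv0$, $\sigma=\underline\omega=1/2$, $\mu=10$ and $\alpha_{\min}=\alpha_{\max}=1/40$. Take $D_0=1/10$ and $D_k=10$ for $k\ge1$. Then $\tau_{\min}=1$, $\xi=1/10$ and $B=1/2$, so the bound asserted in \cite[Theorem~21]{FLP} is $3/N$. But $x^1=3/4$ and $x^{k+1}=(1-1/400)x^k$ for $k\ge1$. Hence $x^k\ge9/16$ and $f(x^k)>1/8>3/100$ for all $k<100$.
\end{example}

\section{Conclusions}\label{sec:concl}

The analysis of the inexact SGP method reduces to three short lemmas: an expansion of squares (Lemma~\ref{le:proj}), an estimate at a rejected step (Lemma~\ref{le:ls}) and a monotone quantity (Lemma~\ref{le:E}). Only the last uses convexity of $f$ or any relation between successive matrices. Example~\ref{ex:1} shows that some such relation is needed for the general line search. That example has $\delta_{\min}=0$, and we do not decide whether Theorem~\ref{th:main} holds without {\bf A4} when $\delta_{\min}>0$.

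\end{document}
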